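\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\mR{\mathbb{R}}
\def\mZ{\mathbb{Z}}
\def\mE{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}
\def\tmix{t_{\rm mix}}
\def\trel{t_{\rm rel}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Mixing time of the Gibbs sampler on a closed convex ridge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the coordinate Gibbs sampler for the density proportional to $\exp(-A^2F^2)$ on $[0,1]^d$ as $A\to\infty$. The function $F$ is fixed, smooth and strongly convex, and the ridge $\{F=0\}$ is a closed hypersurface inside the cube. When the ridge is the diagonal of the square instead, the mixing time is known to be of order $A^2$.

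We show that for closed convex ridges this order is exceptional. The speed is set by the maps that exchange the endpoints of the axis-parallel chords. In the square, the mixing time has order $A$ for an open and dense set of ridges, and order $A^{4/5}$ when the associated rotation number is badly approximable. In every dimension $d\ge3$ it is $o(A^2)$ for a residual set of ridges, and it has order $\log A$ on an open set whose closure contains all ellipsoids.
\end{abstract}

\section{Introduction}

Markov chains are often asked to explore a distribution whose mass lies near a lower dimensional set. For example, if a vector $x$ is observed only through a precise measurement of some $F(x)$, then its posterior concentrates around a level set of $F$, see \cite{BRTP}. The Gibbs sampler moves parallel to the axes, and such a ridge is usually not aligned with them. If the ridge has width $1/A$, one expects steps of length $1/A$, and therefore about $A^2$ steps before the chain mixes.

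Gerencs\'er \cite{G} proved this for the density $\exp(-A^2(u-v)^2)$ on the unit square, answering a question of Diaconis. Gerencs\'er and Ottolini \cite{GO} obtained the same order, in a Wasserstein distance, along the diagonal of the cube. Both ridges are straight. In this paper we show that the prediction fails for almost all closed convex ridges, in the sense of Baire category, and we describe what replaces it.

Fix $d\ge2$ and a $C^\infty$ function $F:\mR^d\to\mR$ whose Hessian lies between two positive multiples of the identity. Assume that $\min F<0$ and that $M=\{F=0\}$ is contained in the interior of $\Omega=[0,1]^d$. We call $M$ a \emph{ridge}. Every smooth closed convex hypersurface of positive curvature in the open cube is a ridge: take its squared gauge function minus one, smoothed near the centre. We give the set of ridges the $C^\infty$ topology, which makes it a metrizable Baire space.

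Let $\pi_A$ be the distribution on $\Omega$ with density proportional to $\exp(-A^2F^2)$. In one step, the chain $X(t)$ picks a uniformly random coordinate and redraws it from its exact conditional distribution under $\pi_A$. For a fixed $0<\eps<1/2$ put
$$\tmix:=\sup_{X(0)\in\Omega}\min\{t:\|\cL(X(t))-\pi_A\|_{\rm TV}\le\eps\},$$
and let $\trel$ be the reciprocal of the spectral gap. The symbols $\lesssim$ and $\asymp$ refer to large $A$, with constants that may depend on $d$, $F$ and $\eps$.

A line in direction $e_i$ that crosses $M$ does so twice. Let $s_i:M\to M$ be the involution exchanging the two points. For $d=2$ the composition $T=s_2s_1$ is an orientation preserving circle diffeomorphism. A point $y$ of period $q$ is \emph{hyperbolic} if $(T^q)'(y)\ne1$. For a real number, $\|\cdot\|$ denotes the distance to the nearest integer.

\begin{theorem}\label{thm:plane}
Let $d=2$.
\begin{enumerate}[(a)]
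\item If $T$ has finite order, then $\tmix\asymp\trel\asymp A^2$.
\item If $T$ has periodic points and all of them are hyperbolic, then $\tmix\asymp\trel\asymp A$. This is the case for an open and dense set of ridges.
\item If $T$ is smoothly conjugate to the rotation of $\mR/\mZ$ by an irrational $\alpha$, then
$$\frac1{\trel}\asymp\min_{k\ge1}\left(\|k\alpha\|^2+\frac{k^3}{A^2}\right),\qquad
\limsup_{A\to\infty}\frac{\log\tmix}{\log A}=2-\frac{6}{2\mu+1},$$
where $\mu\in[2,\infty]$ is the irrationality exponent of $\alpha$. If moreover $\inf_{k\ge1}k\|k\alpha\|>0$, then $\tmix\asymp A^{4/5}$.
\end{enumerate}
\end{theorem}

By the theorem of Herman and Yoccoz \cite{Y}, the conjugacy in (c) exists whenever the rotation number of $T$ is irrational with $\mu<\infty$. For the ellipse $u^2+v^2+2uv\cos(\pi\alpha)=c$, placed inside the square, $T$ is always conjugate to the rotation by $\alpha$. So an elliptical ring mixes in order $A^2$ steps for rational $\alpha$, and in $A^{4/5+o(1)}$ steps for almost every $\alpha$.

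With three or more coordinates the polynomial slowdown can disappear altogether, and in a stable way.

\begin{theorem}\label{thm:space}
Let $d\ge3$.
\begin{enumerate}[(a)]
\item There is an open set of ridges, whose closure contains every ellipsoid in the open cube, on which
$$\trel\asymp1\qquad\text{and}\qquad\tmix\asymp\log A.$$
\item For a residual set of ridges, $\tmix=o(A^2)$.
\end{enumerate}
\end{theorem}

The open set has explicit members. One is the surface of $3\times3$ correlation matrices with a given determinant in $(0,1)$, rescaled to the unit cube.

The reason for these results is that the conditional distribution on a line has two modes, so a step either stays near the current point or jumps near its image under $s_i$. Theorem~\ref{thm:compare} below turns this picture into a formula for $\trel$, valid up to constants for every ridge in every dimension.

To our knowledge this link between the Gibbs sampler and the maps $s_i$ is new, but the maps themselves have a long history. The map $T$ is the chess billiard, which goes back to John \cite{J}; see \cite{NT}, and \cite{DWZ} for the role of the condition in Theorem~\ref{thm:plane}(b) in the theory of internal waves. On surfaces that are quadratic in each variable, the $s_i$ are the Vieta involutions studied in \cite{Go,CD,CDM}. The result closest to the dynamical part of Theorem~\ref{thm:space}(a) is due to DeWitt and Dolgopyat \cite{DD}, who use pseudodifferential operators to prove spectral gaps that are stable under volume preserving perturbations. Our perturbed involutions need not preserve a common volume. On the sampling side, Beskos, Roberts, Thiery and Pillai \cite{BRTP} observed that the Metropolis algorithm on a flat ridge of codimension one benefits from long, rarely accepted proposals.

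The paper proceeds as follows. Section~\ref{sec:prelim} introduces a quadratic form on the ridge. Section~\ref{sec:dyn} compares it with the Gibbs sampler, and Section~\ref{sec:mix} derives total variation bounds. Theorems~\ref{thm:plane} and~\ref{thm:space} are proved in Sections~\ref{sec:plane} and~\ref{sec:space}. Section~\ref{sec:further} adds a polynomial lower bound for all planar ridges and a dichotomy for ellipsoids.

\section{Preliminaries, a form on the ridge}\label{sec:prelim}

Let $E_i$ be the conditional expectation under $\pi_A$ given all coordinates except the $i$th. The transition operator $P=\frac1d\sum_iE_i$ is an average of orthogonal projections, so $0\le P\le I$. We write
$$\cE(f):=\sum_i\|f-E_if\|^2=d\,\langle f,(I-P)f\rangle .$$
Norms of functions on $\Omega$ refer to $\pi_A$. Norms of functions on $M$ refer to the normalized surface measure $\sigma$. They are $L^2$ norms unless marked otherwise.

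Put $F_i=\partial_iF$. On a line in direction $e_i$, the function $F$ attains its minimum $m$ at a single point $x^*$, and
\begin{equation}\label{eq:line}
F=m+z^2,\qquad z=(x_i-x_i^*)\Big(\int_0^1(1-t)F_{ii}\big(x^*+t(x-x^*)\big)\,dt\Big)^{1/2}.
\end{equation}
Here $z$ is a smooth function of $x\in\mR^d$ with $|z|\asymp|F_i|$ and $\partial_iz\asymp1$. The map $z\mapsto-z$ extends $s_i$ to a smooth involution of $\mR^d$ that preserves $F$ and has Jacobian of size $\asymp1$. Ridges close to $M$ are zero sets of functions close to $F$, so $s_i$ depends continuously on the ridge. The fixed points of $s_i$ on $M$ are the zeros of $F_i$, and we call them \emph{folds}. These zeros are simple, since $e_i$ is tangent to $M$ there and $F_{ii}>0$.

The vector fields $Y_{ij}=F_je_i-F_ie_j$ span the tangent space at each point of $M$. The open set $\{Y_{ij}\ne0\}$ is foliated by the ovals cut out by planes parallel to $e_i,e_j$, and $s_i,s_j$ preserve each oval. Suppose an oval is an ellipse with quadratic part $au^2+buv+a'v^2$. In the Euclidean structure given by this form it is a circle, and $s_i,s_j$ are orthogonal reflections. Hence their product is the rotation by the angle $2\pi\alpha$, where
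\begin{equation}\label{eq:angle}
\cos(\pi\alpha)=b\big/\big(2\sqrt{aa'}\big).
\end{equation}

The natural length of a short step in direction $e_i$ is
$$\ell_i(x):=\big(A+A^2F_i(x)^2\big)^{-1/2}.$$
On $\Omega$ we have $A^{-1}\lesssim\ell_i\le A^{-1/2}$. Also $|\nabla(1/\ell_i)|\lesssim A$, and therefore $|\nabla\log\ell_i|\lesssim\sqrt A$.

\begin{definition}
For $g\in C^\infty(M)$ and $y\in M$, let $|dg|_A(y)$ be the maximum of $dg(v)$ over the tangent vectors $v$ at $y$ with $|v_i|\le\ell_i(y)$ for all $i$. Set
$$J(g):=\sum_i\|g-g\circ s_i\|^2,\qquad D(g):=\int|dg|_A^2\,d\sigma,\qquad Q:=J+D,$$
and let $\lambda(A)$ be the infimum of $Q(g)/\Var_\sigma g$ over nonconstant $g$.
\end{definition}

The bounds on $\ell_i$ give
\begin{equation}\label{eq:grad}
A^{-2}\|\nabla g\|^2\lesssim D(g)\lesssim A^{-1}\|\nabla g\|^2,
\end{equation}
so $A^{-2}\lesssim\lambda(A)\lesssim1$ by the Poincar\'e inequality on $M$. By the triangle inequality, $\|g-g\circ w\|^2\lesssim J(g)$ for each fixed word $w$ in the $s_i$.

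\begin{theorem}\label{thm:compare}
For every ridge in every dimension $d\ge2$ we have $\trel\asymp1/\lambda(A)$ and
$$\max(\trel,\log A)\lesssim\tmix\lesssim\min(A^2,\trel\log A).$$
\end{theorem}

We will use normal coordinates $x=y+rn(y)$, with $y=p(x)\in M$ and $|r|\le r_0$. In this tube $|F|\asymp|r|$, and outside it $|F|\gtrsim1$. Thus the density of $\pi_A$ is comparable to $Ae^{-A^2F^2}$. For fixed $K\ge1$ we call $S=\{|F|\le K/A\}$ a \emph{shell}. On a shell the density is $\asymp A$, and each normal segment meets it in an interval of length $\asymp1/A$ around $r=0$. Integrating along these intervals gives, for smooth $u$,
\begin{equation}\label{eq:trace}
\int_Mu^2d\sigma\lesssim\int_S\Big(u^2+\frac{|\nabla u|^2}{A^2}\Big)d\pi_A,\qquad
\int_Su^2d\pi_A\lesssim\int_Mu^2d\sigma+\int_S\frac{|\nabla u|^2}{A^2}d\pi_A.
\end{equation}

\section{Dynamics of $X(t)$}\label{sec:dyn}

We first show that the chain is drawn into a shell. Then we compare $\cE$ and $Q$ in both directions.

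\subsection{Reaching the ridge}

\begin{lemma}\label{lm:drift}
Let $V=1+A|F|$. There are $c\in(0,1)$ and $b>0$, independent of $A$, such that $PV\le(1-c)V+b$ on $\Omega$.
\end{lemma}
\begin{proof}
Fix $x\in\Omega$. Let $m_i$ be the minimum of $|F|$ on the segment of $\Omega$ through $x$ in direction $e_i$. We first show that
\begin{equation}\label{eq:onestep}
E_i|F|(x)\le m_i+O(1/A).
\end{equation}
Parametrize the segment by $z$, and let $L(t)$ be the length of the part where $|F|\le m_i+t$. We claim that $L(kt)\le4kL(t)$ for $k\ge1$. If $F\ge0$ on the segment, this follows from convexity. Otherwise $F=z^2-w^2$ with $w>0$, and the segment contains $[-w,w]$. Cut it at $0$ and $\pm w$. On each piece, $|F|$ is within a factor $2$ of the convex function $u(w+u)$, where $u$ is the distance to the zero of $F$ in that piece. The claim follows again.

For $k\ge1$, the weight $e^{-A^2F^2}$ on $\{|F|\ge m_i+k/A\}$ is at most $e^{1-k^2}$ times its minimum on $\{|F|\le m_i+1/A\}$. So the event $k\le A(|F|-m_i)<k+1$ has conditional probability $O(ke^{-k^2})$, which proves \eqref{eq:onestep}.

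We have $m_i\le|F(x)|$ for all $i$. It remains to find one $i$ with $m_i\le(1-c')|F(x)|$ for a constant $c'>0$. If $F(x)\le0$, every $m_i$ vanishes. If $F(x)>0$, let $o\in\Omega$ be the minimizer of $F$. Convexity gives $\langle\nabla F(x),x-o\rangle\ge|F(o)|$, so $F_i(x)(x_i-o_i)\ge|F(o)|/d$ for some $i$. Moving $x_i$ a small fixed fraction of the way to $o_i$ lowers $F$ by at least a constant $c''>0$. Hence $m_i\le\max(F(x)-c'',0)$, which suffices because $F$ is bounded on $\Omega$.
\end{proof}

From now on $S$ is a shell with $K$ so large that $PV\le(1-c/2)V$ outside $S$. Reversibility and the inequality $2f(x)f(x')\le f(x)^2V(x')/V(x)+f(x')^2V(x)/V(x')$ give $\langle f,Pf\rangle\le\int f^2(PV/V)\,d\pi_A$. As in the Lyapunov method of \cite{BBCG}, it follows that
\begin{equation}\label{eq:hardy}
\|f\|^2\lesssim\cE(f)+\int_Sf^2d\pi_A .
\end{equation}

\subsection{Moving along the ridge}

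\begin{lemma}\label{lm:down}
There is a linear map $f\mapsto g$ from $L^2(\pi_A)$ to $C^\infty(M)$, sending $1$ to $1$, such that
$$Q(g)\lesssim\cE(f),\qquad\|f\|^2\lesssim\|g\|^2+\cE(f),\qquad\|g\|_1\lesssim\|f\|_1 .$$
\end{lemma}
\begin{proof}
For $x\in S$ and a constant $L\ge1$, consider the box
$$B_L(x)=\{x':|x_i'-x_i|\le L\ell_i(x)\text{ for all }i\}.$$
Its diameter is $O(A^{-1/2})$, so each $\ell_i$ varies by a bounded factor on it. Since $|F_i|\ell_i\le1/A$, Taylor's formula shows that it lies in a larger shell. Choose $L$ such that $B_1(p(x))\subset B_L(x)$ for all $x\in S$. This is possible because $|x-p(x)|\lesssim1/A\lesssim\ell_i$.

Draw $x$ from $\pi_A$ conditioned on $S$, and then $x'$ uniformly from $B_L(x)$. Let $x^{(i)}$ take its first $i$ coordinates from $x'$ and the others from $x$. The joint density of $(x,x')$ is $\lesssim A/\prod_j\ell_j(x^{(i)})$. Given $x^{(i)}$, the remaining $d$ coordinates range over a box of volume $\lesssim\prod_j\ell_j(x^{(i)})$. So $x^{(i)}$ has density $\lesssim A$ and lies in a shell, that is,
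\begin{equation}\label{eq:dominated}
\cL(x^{(i)})\lesssim\pi_A,\qquad0\le i\le d.
\end{equation}
The function $E_if$ has the same value at $x^{(i-1)}$ and $x^{(i)}$. Hence $\mE(f(x^{(i)})-f(x^{(i-1)}))^2\lesssim\cE(f)$. Write $\Delta(x)$ for the average of $(f-f(x))^2$ over $B_L(x)$. Summing the $d$ increments, we get $\int_S\Delta\,d\pi_A\lesssim\cE(f)$.

Let $\psi$ be a smooth probability density supported in $(-1,1)$, and define
$$G(x)=\int\Psi(x,x')f(x')\,dx',\qquad\Psi(x,x')=\prod_i\frac1{\ell_i(x)}\psi\Big(\frac{x_i'-x_i}{\ell_i(x)}\Big),\qquad g=G|_M.$$
As $\ell_j|\partial_j\log\ell_i|\lesssim1$, both $\Psi$ and $\ell_j|\partial_{x_j}\Psi|$ are bounded by a multiple of the uniform density of $B_1(x)$. Moreover $\int\Psi\,dx'=1$ and $\int\partial_{x_j}\Psi\,dx'=0$. We subtract $f(x)$ inside the integrals and use these facts at $x$ and at $p(x)$. For $x\in S$ this gives
$$(f(x)-G(x))^2+A^{-2}|\nabla G(x)|^2+|dg|_A^2(p(x))\lesssim\Delta(x).$$
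Integrating over $S$,
\begin{equation}\label{eq:smooth}
\int_S\big((f-G)^2+A^{-2}|\nabla G|^2\big)d\pi_A+D(g)\lesssim\cE(f).
\end{equation}

The map $s_i$ preserves $S$ and $E_if$, and its derivative is bounded on $S$. Therefore $\int_S(f-f\circ s_i)^2d\pi_A\lesssim\cE(f)$. Now apply the first inequality of \eqref{eq:trace} to $G-G\circ s_i$. Together with \eqref{eq:smooth} it gives $J(g)\lesssim\cE(f)$, which proves the first claim. The second follows from \eqref{eq:hardy}, \eqref{eq:smooth} and the second inequality of \eqref{eq:trace} for $G$. Finally, $|g(p(x))|$ is at most a constant times the average of $|f|$ over $B_L(x)$, so \eqref{eq:dominated} with $i=d$ gives the third.
\end{proof}

\begin{lemma}\label{lm:up}
For each $g\in C^\infty(M)$ there is an $f$ with $\cE(f)\lesssim Q(g)$ and $\Var_{\pi_A}f\gtrsim\Var_\sigma g$.
\end{lemma}
\begin{proof}
We start on a line. For $\beta\in\mR$ let $\rho(u)=\exp(-(u^2+\beta)^2)$. We claim that, uniformly in $\beta$, every smooth compactly supported $h$ satisfies
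\begin{equation}\label{eq:wells}
\inf_a\int_\mR(h-a)^2\rho\,du\lesssim\int_\mR\Big((h(u)-h(-u))^2+\frac{h'(u)^2}{1+u^2}\Big)\rho\,du .
\end{equation}
Let $u_0=\sqrt{\max(-\beta,0)}$ and $a=h(u_0)$. Put $R(u)=\int_u^\infty\rho$ for $u>u_0$, and $R(u)=\int_0^u\rho$ for $0\le u<u_0$. In both integrals $\rho(v)\le\rho(u)\exp(-(v^2-u^2)^2)$, and $|v^2-u^2|\ge|v-u|\max(u,|v-u|)$. Hence $R(u)\lesssim\rho(u)/(1+u)$. Integration by parts gives
$$\int_0^\infty(h-a)^2\rho\le2\int_0^\infty|h-a|\,|h'|\,R .$$
By Cauchy--Schwarz, the left side is bounded by the derivative term of \eqref{eq:wells}. The negative half-line is then handled by the first term, so the claim holds.

We may assume that $g$ has mean zero. Let $f=\chi(r)g(y)$, where $\chi$ is smooth, supported in $(-r_0,r_0)$ and equal to $1$ near $0$. On $S$ we have $f=g\circ p$, so $\Var_{\pi_A}f\gtrsim\Var_\sigma g$. Apply \eqref{eq:wells} on each line with $u=\sqrt Az$ and $\beta=Am$. Extending the integrals from $\Omega$ to $\mR^d$ only increases them, so
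\begin{equation}\label{eq:upper}
\cE(f)\lesssim A\sum_i\int_{\mR^d}\big((f-f\circ s_i)^2+\ell_i^2(\partial_if)^2\big)e^{-A^2F^2}dx .
\end{equation}
Fix a small $r_1>0$. The region outside the tube $|r|\le r_1$ contributes $O(Ae^{-cA^2}\|\nabla g\|^2)$, which is $O(D(g))$ by \eqref{eq:grad}.

Inside this tube $f(x)=g(y)$ and $f(s_ix)=g(\Phi_r(y))$, where $\Phi_r(y)=p(s_i(y+rn(y)))$. This is a smooth family of diffeomorphisms of $M$ with $\Phi_0=s_i$. Hence
$$\|g-g\circ\Phi_r\|^2\lesssim J(g)+r^2\|\nabla g\|^2\lesssim(1+A|r|)^2Q(g).$$
Next, $\partial_if(x)=dg(\partial_ip(x))$, and $\partial_ip(x)=e_i-n_i(y)n(y)+O(|r|)$. Since $\ell_i(y)|n_i(y)|\lesssim1/A$, the $j$th coordinate of $\ell_i(y)\partial_ip(x)$ is $O((1+A|r|)\ell_j(y))$ for every $j$. Also $\ell_i(x)\lesssim(1+A|r|)\ell_i(y)$. Therefore
$$\ell_i(x)|\partial_if(x)|\lesssim(1+A|r|)^2|dg|_A(y).$$
So the tube contributes to \eqref{eq:upper} at most a constant times $Q(g)\,A\int(1+A|r|)^4e^{-cA^2r^2}dr\lesssim Q(g)$.
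\end{proof}

\section{Overall mixing}\label{sec:mix}

To pass to total variation without losing a logarithm we use inequalities of Nash type, following the method of \cite{DS}.

\begin{proposition}\label{prp:nash}
We always have $\tmix\lesssim\trel\log A$. Suppose that, for some $\tau=\tau(A)\ge\log^2A$ and a constant $\kappa>0$,
\begin{equation}\label{eq:nash}
\|g\|^2\lesssim\frac\tau RQ(g)+R^\kappa\|g\|_1^2\qquad\text{for all $g$ and all }1\le R\le\log^2A .
\end{equation}
Then $\tmix\lesssim\tau/R+\trel\log(2R)$, uniformly in $1\le R\le\log A$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lm:drift}, $\mE V(X(t_0))\lesssim1$ at some time $t_0\asymp\log A$, for every starting point. So with probability at least $1-\eps/2$, the point $X(t_0)$ lies in a suitable shell and every coordinate has been redrawn. Each redrawn value has conditional density $\lesssim A^2$ given the past, because $A^2F^2$ has Lipschitz constant $O(A^2)$ on $\Omega$. Condition on the sequence of directions and apply this to the last update of each coordinate. We find that $\cL(X(t_0))$ dominates a measure $f_0\pi_A$ of mass at least $1-\eps/2$, with $0\le f_0\lesssim A^{2d}$. For $f_t=P^tf_0$ we have
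\begin{equation}\label{eq:tv}
\|\cL(X(t_0+t+s))-\pi_A\|_{\rm TV}\le\eps/2+e^{-s/\trel}\|f_t\| .
\end{equation}
Taking $t=0$ gives the first claim.

By Lemma~\ref{lm:down} and $\|f_t\|_1\le1$, assumption \eqref{eq:nash} gives a constant $C$ with
$$\|f_t\|^2\le\frac{C\tau}R\langle f_t,(I-P)f_t\rangle+CR^\kappa\le\frac{C\tau}R\big(\|f_t\|^2-\|f_{t+1}\|^2\big)+CR^\kappa .$$
So while $\|f_t\|^2\ge2CR^\kappa$, it shrinks by a factor $1-R/(2C\tau)$ in each step. For $R=\log^2A$ this threshold is reached in $O(\tau/\log A)$ steps. Each further halving of $R$ costs $O(\tau/R)$ steps. Thus for any $1\le R\le\log A$ we have $\|f_t\|^2\lesssim R^\kappa$ at some $t\lesssim\tau/R$. We conclude by \eqref{eq:tv}, noting that $t_0\lesssim\tau/R$.
\end{proof}

The Nash inequality of the compact manifold $M$ states that $\|g\|^2\lesssim R^{-1}\|\nabla g\|^2+R^{(d-1)/2}\|g\|_1^2$ for $R\ge1$. By \eqref{eq:grad}, condition \eqref{eq:nash} therefore always holds with $\tau=A^2$.

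\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Lemma~\ref{lm:up} gives $1/\trel\lesssim\lambda$. In Lemma~\ref{lm:down}, subtract the mean of $g$ from both $f$ and $g$. This gives $\Var f\lesssim\Var g+\cE(f)\lesssim\cE(f)/\lambda$. Hence $\trel\asymp1/\lambda\lesssim A^2$, and Proposition~\ref{prp:nash} provides both upper bounds on $\tmix$.

At $t=\tmix$ the self-adjoint operator $P^t-\pi_A$ has norm at most $2\eps$ on $L^\infty$. The same then holds on $L^1$, and by interpolation on $L^2$. So $(1-1/\trel)^t\le2\eps$, and $\tmix\gtrsim\trel$.

For the last bound, start from $x_0\in M$. Then $\mE|F(X(s))|\lesssim1/A$ for all $s$. With probability $1-O(tA^{-1/2})$ we thus have $|F(X(s))|\le A^{-1/2}$ for all $s\le t$. On this event \eqref{eq:line} shows that $X(s+1)$ is within $O(A^{-1/4})$ of $X(s)$ or of some $s_iX(s)$. Let $L\ge2$ be a Lipschitz constant for the $s_i$ on $\Omega$. By induction, $X(t)$ is within $O(L^tA^{-1/4})$ of one of at most $(d+1)^t$ deterministic points of $M$. For $t=\lfloor c\log A\rfloor$ with $c$ small, these balls have total $\pi_A$-measure $O((d+1)^tL^tA^{-1/4})\to0$. So the total variation distance at time $t$ tends to $1$.
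\end{proof}

Whether the quadratic order survives now depends on conserved quantities of the jumps. The compactness argument in (b) is of the kind used for enhanced dissipation in \cite{CKRZ}.

\begin{proposition}\label{prp:quadratic}
\begin{enumerate}[(a)]
\item If a nonconstant smooth function on $M$ is invariant under all $s_i$, then $\tmix\asymp\trel\asymp A^2$. This applies whenever the $s_i$ generate a finite group.
\item If for all $i\ne j$ the periodic points of $s_is_j$ form a null set in $M$, then $\tmix=o(A^2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $g$ be such a function. At a fold of $s_i$ the vector $e_i$ is tangent to $M$ and is reversed by $s_i$, so $\langle\nabla g,e_i\rangle=0$ there. The zeros of $F_i$ are simple, so $|\langle\nabla g,e_i\rangle|\lesssim|F_i|$ on $M$. Thus $|dg|_A\lesssim\sum_i\ell_i|F_i|\lesssim1/A$, and $\lambda\lesssim A^{-2}$. For a finite group, take $g$ to be the sum of the translates of a bump function with small support.

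(b) By Proposition~\ref{prp:nash} with $\tau=A^2$ and large $R$, it is enough to show that $A^2\lambda\to\infty$. If this fails, \eqref{eq:grad} and Rellich's theorem produce a nonconstant $g\in H^1(M)$ with $J(g)=0$.

Fix $i\ne j$. On almost every oval of this pair, $g$ is absolutely continuous and invariant under $s_is_j$, and the periodic points have zero length. If there is no periodic point, then all orbits have the same limit set, so $g$ is constant on the oval. Otherwise the periodic points form a closed set. In each complementary interval a power of the map moves all points towards one endpoint, so $g$ is constant on that interval. In both cases $Y_{ij}g=0$ almost everywhere. As the $Y_{ij}$ span the tangent spaces, $g$ is constant, a contradiction.
\end{proof}

\section{Ridges in the square}\label{sec:plane}

Let $d=2$. Part (a) of Theorem~\ref{thm:plane} is contained in Proposition~\ref{prp:quadratic}(a). For the other parts, parametrize $M$ smoothly by $\theta\in\mR/\mZ$. Replacing $\sigma$ by $d\theta$ only affects constants. Let $\delta(\theta)$ be the distance to the nearest of the four folds. The tangent of $M$ is parallel to $(-F_2,F_1)$, and
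$$|F_2|/\ell_1+|F_1|/\ell_2\asymp\sqrt A+A|F_1F_2|\asymp\sqrt A+A\delta.$$
Therefore
\begin{equation}\label{eq:D2}
D(g)\asymp\int\frac{g'(\theta)^2}{A+A^2\delta(\theta)^2}\,d\theta .
\end{equation}
For $|k|\ge N\ge1$, the average of $|e^{2\pi ikt}-1|^2$ over $0\le t\le1/N$ is at least $1$. So the Fourier coefficients satisfy
\begin{equation}\label{eq:fourier}
\sum_{|k|\ge N}|\hat g(k)|^2\le\sup_{0\le t\le1/N}\|g(\cdot+t)-g\|^2,\qquad|\hat g(k)|\le\|g\|_1 .
\end{equation}

\subsection{Hyperbolic periodic points}

\begin{proposition}\label{prp:ms}
If $T$ has periodic points and all are hyperbolic, then $\tmix\asymp\trel\asymp A$.
\end{proposition}
\begin{proof}
There are finitely many periodic points, and they have a common period $q$. The circle is covered by the interiors of finitely many compact intervals $U$ of the following kind. One of the maps $W=T^{\pm q}$ sends $U$ into itself and attracts it to a fixed point, with multiplier $a\in(0,1)$. The lengths of the $W^nU$ are summable, so $(W^n)'\asymp a^n$ on $U$. For $g_n=g\circ W^n$, a change of variables and \eqref{eq:grad} give
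$$\int_U(g_{n+1}-g_n)^2\lesssim a^{-n}Q(g),\qquad\int_U(g_n')^2\lesssim a^nA^2Q(g).$$
Summing a geometric series of norms, $\int_U(g-g_n)^2\lesssim a^{-n}Q(g)$. On a slightly smaller interval and for small $t\ge0$, we get
$$\int(g(\theta+t)-g(\theta))^2d\theta\lesssim(a^{-n}+t^2a^nA^2)Q(g).$$
Choose $n$ with $a^{-n}\asymp1+tA$ and add up the intervals. Then $\|g(\cdot+t)-g\|^2\lesssim(1+tA)Q(g)$, and the triangle inequality extends this to all $0\le t\le1$. Now \eqref{eq:fourier} with $N=1$ gives $\lambda\gtrsim1/A$. With $N=R$ it gives \eqref{eq:nash} for $\tau=A$. Hence $\tmix\lesssim A$.

It remains to show $\lambda\lesssim1/A$. The group $\Gamma$ generated by $s_1,s_2$ consists of the maps $T^n$ and $s_1T^n$, and each of the latter is conjugate in $\Gamma$ to $s_1$ or $s_2$. Since $s_iT^qs_i=T^{-q}$, the periodic set is $\Gamma$-invariant, and a periodic fold would have multiplier $1$. So no fold is periodic.

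Choose a nonperiodic point outside the countable orbit of the folds. Its stabilizer is trivial. Take a compact neighbourhood of it without periodic points. All but finitely many images of this neighbourhood lie arbitrarily close to the periodic set. Shrinking it, we obtain an interval $I$ whose images $wI$, $w\in\Gamma$, are disjoint and stay at a positive distance from the folds. As above, $|w'|\asymp|wI|$ on $I$, and the lengths $|T^nI|\asymp|s_1T^nI|$ are comparable to decreasing geometric sequences as $n\to\pm\infty$.

Fix a nonzero bump function $\psi$ supported in $I$, and put
$$g=\sum_{|wI|\ge1/A}\psi\circ w^{-1}.$$
Then $\Var g\gtrsim1$, and $D(g)\lesssim A^{-2}\sum_{|wI|\ge1/A}|wI|^{-1}\lesssim1/A$ by \eqref{eq:D2}. The bounded function $g-g\circ s_i$ is supported on those $wI$ for which exactly one of $w$ and $s_iw$ occurs in the sum. There are $O(1)$ of these, each of length $\asymp1/A$. So $J(g)\lesssim1/A$ as well.
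\end{proof}

The next lemma adapts the standard genericity argument for circle maps, and completes part (b).

\begin{lemma}\label{lm:generic}
The assumption of Proposition~\ref{prp:ms} holds for an open and dense set of ridges.
\end{lemma}
\begin{proof}
The property that $T^q$ has fixed points, all hyperbolic, is $C^1$-open. All periodic points have the same period, so openness follows.

For density, turn the direction of the chords defining $s_2$ by a small angle $t$. The resulting map $T_t$ is conjugate to the map $T$ of a nearby ridge, namely a linear image of $M$. The direction of the chord from $y$ to $y'$ has positive derivative in $y'$. This remains true at $y'=y$, because the curvature is positive. So with a suitable orientation, the lifts of $T_t$ to $\mR$ satisfy $\partial_tT_t>0$. In such a family the rotation number is continuous, and strictly increasing wherever it is irrational \cite[Section 11.1]{KH}. We may therefore assume that $T$ has a point of period $q$, with $T^q\theta=\theta+p$ for the lift.

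Suppose $T^q$ is the identity of $M$. Take $y$ outside the orbit of the folds. The $2q$ points $T^jy$ and $s_1T^jy$, $0\le j<q$, are then distinct. If $m$ denotes the slope of $M$, then
$$(T^q)'(y)=\prod_{0\le j<q}\big|m(T^jy)/m(s_1T^jy)\big| .$$
Perturb $M$ near $y$ so that it still passes through $y$, with a slightly different slope. The periodic orbit survives and its multiplier changes. So we may also assume that $T^q$ is not the identity.

The function $h_t(\theta)=T_t^q\theta-\theta-p$ has $\partial_th_t>0$. By Sard's theorem, its zeros are simple for almost every small $t$. Since $h_0$ has a zero but does not vanish identically, $h_t$ takes both signs for all small $t$ on one side of $0$. This gives arbitrarily small $t$ with the required property.
\end{proof}

\subsection{Irrational rotations}

Assume that $T\theta=\theta+\alpha$ with $\alpha$ irrational. Since $s_1T=T^{-1}s_1$, the continuous function $s_1\theta+\theta$ is $T$-invariant, hence constant. After shifting the origin,
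$$s_1\theta=-\theta,\qquad s_2\theta=\alpha-\theta,$$
and the folds are $0$, $\frac12$, $\frac\alpha2$ and $\frac{\alpha+1}2$. By \eqref{eq:D2}, the short steps are longest near a fold. The next lemma uses the rotation to spread this advantage over the whole circle.

\begin{lemma}\label{lm:tower}
If $q$ is a continued fraction denominator of $\alpha$ and $0\le t\le1/q$, then, uniformly in $q$,
$$\|g(\cdot+t)-g\|^2\lesssim\big(q^2+t^2(A^2/q+Aq)\big)Q(g).$$
\end{lemma}
\begin{proof}
Let $I=[-2/q,2/q]$ and $I'=[-3/q,3/q]$, and regard $g$ as a periodic function on $\mR$. If $p/q$ is the convergent, then $|j\alpha-jp/q|\le1/q$ for $0\le j<q$. So the $q$ intervals $I+j\alpha$ cover the circle, and the intervals $I'+j\alpha$ have bounded overlap. For $j<q$, Cauchy--Schwarz gives
$$\int_{I'}(g(\theta+j\alpha)-g(\theta))^2d\theta\le j\sum_{i<j}\int_{I'+i\alpha}(g\circ T-g)^2\lesssim qJ(g).$$
Since $0$ is a fold, \eqref{eq:D2} gives
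$$\int_I(g(\theta+t)-g(\theta))^2d\theta\le t^2\int_{I'}(g')^2\lesssim t^2(A+A^2/q^2)D(g).$$
By the triangle inequality, the integral of $(g(\cdot+t)-g)^2$ over $I+j\alpha$ is at most a constant times the sum of these two bounds. Now sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(c)]
Let $\Lambda$ be the minimum in the statement, attained at $k$. Then $k\lesssim A^{2/3}$. For $g=\cos(2\pi k\theta)$ we have $J(g)\lesssim\|k\alpha\|^2$. At each fold $|\sin(2\pi k\theta)|\lesssim\|k\alpha\|$, so $|g'|\lesssim k\min(1,k\delta)+k\|k\alpha\|$. By \eqref{eq:D2},
$$D(g)\lesssim k^3A^{-2}+k^2\|k\alpha\|^2A^{-3/2}\lesssim\Lambda .$$
Thus $\lambda\lesssim\Lambda$.

For the converse, note that $A^2\Lambda\to\infty$. So there are consecutive denominators $q_-<q$ with $q_-^3\le A^2\Lambda/2<q^3$. The definition of $\Lambda$ forces $\|q_-\alpha\|^2\ge\Lambda/2$. Convergents satisfy $\|q_-\alpha\|<1/q$, and $\|k\alpha\|\ge\|q_-\alpha\|$ for $0<|k|<q$. Hence $q^2\le2/\Lambda$, and for every $g$,
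$$\sum_{0<|k|<q}|\hat g(k)|^2\lesssim\|g\circ T-g\|^2/\Lambda\lesssim Q(g)/\Lambda .$$
By \eqref{eq:fourier} and Lemma~\ref{lm:tower}, the frequencies $|k|\ge q$ contribute at most a constant times $(q^2+A^2/q^3+A/q)Q(g)$. As $A/q\le A^2/q^3+q$, this is also $\lesssim Q(g)/\Lambda$. So $1/\trel\asymp\lambda\asymp\Lambda$.

If $\mu'>\mu$, then $\|k\alpha\|\gtrsim k^{1-\mu'}$ for all $k$, which gives $1/\Lambda\lesssim A^{2-6/(2\mu'+1)}$. If $1<\mu'<\mu$, then $\|k\alpha\|\le k^{1-\mu'}$ for infinitely many $k$, and the reverse bound holds at $A=k^{\mu'+1/2}$. The formula for the limsup now follows from Theorem~\ref{thm:compare}. Dirichlet's approximation theorem also shows that $\trel\gtrsim A^{4/5}$ for every $\alpha$.

Finally, suppose $\|k\alpha\|\gtrsim1/k$, so that $\trel\asymp A^{4/5}$. We verify \eqref{eq:nash} with $\tau=A^{4/5}$. Consecutive denominators now have bounded ratios, so there is one with $q\le A^{2/5}R^{-1/2}$ and $q\asymp A^{2/5}R^{-1/2}$. Let $N=RA^{2/5}$. By Lemma~\ref{lm:tower} and \eqref{eq:fourier}, the frequencies $|k|\ge N$ contribute $O(\tau Q(g)/R)$ to $\|g\|^2$. So do those with $\|k\alpha\|\ge R^{1/2}A^{-2/5}$, by the bound on $\|g\circ T-g\|$. The points $k\alpha$ with $|k|<N$ are separated by $\gtrsim1/N$, so only $O(R^{3/2})$ frequencies remain. Each contributes at most $\|g\|_1^2$. Proposition~\ref{prp:nash} gives $\tmix\lesssim A^{4/5}$.
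\end{proof}

\section{Ridges in higher dimensions}\label{sec:space}

Let $d\ge3$. Now $s_is_j$ acts on a whole family of ovals, and it may turn them by different angles.

\begin{definition}
A ridge $M$ is \emph{twisted} if it lies in the zero set of a polynomial $H=\sum_ia_ix_i^2+H_1$, where $a_i>0$ and $H_1$ is affine in each variable, such that $\nabla H$ and all $\nabla\partial_i\partial_jH$ with $i\ne j$ are nonzero everywhere on $M$.
\end{definition}

Adding $\eta\sum_{i<j<k}x_ix_jx_k$ with a small $\eta\ne0$ to the equation of an ellipsoid produces a twisted ridge close to it. The $3\times3$ correlation matrices of determinant $c\in(0,1)$ give another example, after rescaling. They form a compact level set of the function $-\log\det$, whose Hessian is positive definite, and we may take $H=x_1^2+x_2^2+x_3^2-2x_1x_2x_3-1+c$.

\begin{proposition}\label{prp:gap}
Every ridge close enough to a twisted ridge satisfies $J(g)\gtrsim\Var_\sigma g$ for all $g\in L^2(\sigma)$.
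\end{proposition}

The first step of the proof is Goldman's ergodicity argument \cite{Go}. The second plays shears in different directions against each other, as in the expanders of Margulis \cite{Ma}. We use two facts about classical pseudodifferential operators $B$ of order zero on a compact manifold with a smooth measure.
\begin{enumerate}[(i)]
\item If unit vectors $g_n\in L^2$ tend weakly to $0$, then along a subsequence there is a probability measure $\nu$ on the cosphere bundle such that $\langle Bg_n,g_n\rangle\to\int b\,d\nu$ for every $B$, where $b$ is the principal symbol of $B$ \cite{Ge}.
\item Conjugating $B$ by a diffeomorphism gives an operator of the same kind, whose principal symbol is $b$ transported by the cotangent map. For a vector field $Z$, the commutator $[B,Z]$ is bounded on $L^2$ with norm at most $C_B\|Z\|_{C^k}$, for some fixed $k$ \cite[Section 18.1]{H}.
\end{enumerate}

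\begin{proof}
Let $M$ be twisted. The two points of $M$ on a coordinate line are the two roots of $H$, so $s_ix=x-a_i^{-1}\partial_iH(x)e_i$ on $M$. This polynomial map preserves $H$ and volume. Hence it preserves the probability measure $\sigma_0$ on $M$ proportional to $\sigma/|\nabla H|$. We use $\sigma_0$ throughout the proof.

Fix $i\ne j$, and let $y\in\mR^{d-2}$ denote the other coordinates. Each oval of this pair lies on a conic, so it is an ellipse. Its quadratic part is $a_ix_i^2+\partial_i\partial_jH(y)x_ix_j+a_jx_j^2$. By \eqref{eq:angle}, there is a smooth angular coordinate $\theta$ on $\{Y_{ij}\ne0\}$ in which
\begin{equation}\label{eq:twist}
s_is_j(\theta,y)=(\theta+\alpha(y),y),\qquad\nabla\alpha\ne0 .
\end{equation}
In particular $\alpha(y)$ is irrational for almost every $y$. So if $g\in L^2$ is invariant under all the involutions, then $Y_{ij}g=0$ as a distribution on $\{Y_{ij}\ne0\}$. Near any point some $F_i$ is nonzero, and then the $Y_{ij}$ with $j\ne i$ form a frame. Therefore $g$ is constant.

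Suppose the proposition fails near $M$. Then there are ridges $M_n\to M$ on which the infimum of $J/\Var$ is zero. Identify $M_n$ with $M$ by the projection $p$. We obtain involutions $s_i^{(n)}\to s_i$ in $C^\infty$, and unit vectors $g_n\in L^2(\sigma_0)$ of mean zero, with
$$\|g_n\circ s_i^{(n)}-g_n\|\to0\qquad\text{for all }i.$$
Changing variables against a smooth test function shows that any weak limit of $g_n$ is invariant under the $s_i$. It is then constant, hence zero. Let $\nu$ be the measure given by (i).

We claim that $\nu$ is invariant under the cotangent map of each $s_i$. Write $s_i^{(n)}=v_n\circ s_i$, where $v_n$ tends to the identity. Let $U$ and $V_n$ be the operators of composition with $s_i$ and $v_n$. Then $U$ is unitary and $\|UV_ng_n-g_n\|\to0$. Put $B'=U^*BU$. Joining $v_n$ to the identity along short geodesics, we get composition operators $V_{n,t}$ with $\partial_tV_{n,t}=Z_{n,t}V_{n,t}$, where the vector fields $Z_{n,t}$ tend to $0$ in $C^\infty$. Since
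$$\partial_t\big(V_{n,t}^{-1}B'V_{n,t}\big)=V_{n,t}^{-1}[B',Z_{n,t}]V_{n,t},$$
fact (ii) shows that $V_n^{-1}B'V_n\to B'$ in norm. Also $V_n^*-V_n^{-1}\to0$ in norm, because the Jacobian of $v_n$ tends to $1$ uniformly. Therefore
$$\langle B'g_n,g_n\rangle=\langle BUV_ng_n,UV_ng_n\rangle+o(1)=\langle Bg_n,g_n\rangle+o(1),$$
which proves the claim.

Write a covector over $\{Y_{ij}\ne0\}$ as $k\,d\theta+\xi\cdot dy$. The cotangent map of \eqref{eq:twist} keeps $y$ and $k$, and replaces $\xi$ by $\xi-k\nabla\alpha(y)$. On the invariant part $\{k\ne0\}$ of the cosphere bundle, it therefore lowers the function $\xi\cdot\nabla\alpha/(k|\nabla\alpha|^2)$ by exactly $1$. A finite invariant measure must give this part mass zero. So $\nu$-almost every covector annihilates $Y_{ij}$; over $\{Y_{ij}=0\}$ this is automatic. The same holds for all pairs. But no nonzero covector annihilates every $Y_{ij}$, which contradicts $\nu$ being a probability measure.
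\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
(a) Take the union of the neighbourhoods given by Proposition~\ref{prp:gap}. For each ridge in it $\lambda(A)\asymp1$, and Theorem~\ref{thm:compare} applies.

(b) For $i\ne j$ and integers $q,n\ge1$, consider the ridges for which the fixed set of $(s_is_j)^q$ has measure less than $1/n$. They form an open set, since the measure of the fixed set is upper semicontinuous in the map. By Proposition~\ref{prp:quadratic}(b), it suffices to show that this set is dense.

Convolving $F$ with a narrow Gaussian, we may assume that $F$, and hence each $s_i$, is real analytic. Let $x$ maximize a third coordinate on $M$. Then $F_i(x)=F_j(x)=0$, so $s_i$ and $s_j$ fix $x$. On the tangent plane spanned by $e_i,e_j$, their derivatives are orthogonal reflections for the Hessian of $F$. The product is a rotation by twice the angle between $e_i$ and $e_j$ in that metric. A small shear of $M$ in these two coordinates makes the angle an irrational multiple of $\pi$. Then $(s_is_j)^q$ is an analytic map of $M$ other than the identity, so its fixed set is null.
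\end{proof}

\section{Further estimates}\label{sec:further}

Theorem~\ref{thm:plane} does not cover every planar ridge. The following bound does, and it shows that logarithmic mixing needs a third coordinate. We have not optimized the exponent.

\begin{proposition}\label{prp:lower}
For every ridge in the square, $\tmix\gtrsim\trel\gtrsim A^{1/20}$.
\end{proposition}
\begin{proof}
Let $N=\lfloor A^{1/35}\rfloor$. Below, $w$ runs over the $2N^2+1$ reduced words in $s_1,s_2$ of length $|w|\le N^2$. Divide the circle into $N^5$ equal intervals. By averaging, one of them, $I$, satisfies $\sum_w|wI|\lesssim N^{-3}$. The chain rule then gives $|w'|\asymp|wI|/|I|$ on $I$, uniformly in $w$.

Let $\psi\ge0$ be a fixed bump function rescaled to $I$, and put $g_0=\sum_we^{-|w|/N}\psi\circ w^{-1}$. Comparing the coefficients of $w$ and $s_iw$ gives
$$|g_0-g_0\circ s_i|\lesssim g_0/N+e^{-N}.$$
Obtain $g$ from $g_0$ by dropping the terms with $|wI|<N^{-12}$. Then $\|g-g_0\|\lesssim N^{-4}$ and $|g'|\lesssim N^{14}$. Also $\|g\|^2\ge\|\psi\|^2\gtrsim N^{-5}$, while $\|g\|_1^2\lesssim N^{-6}$. Hence
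$$\Var g\asymp\|g\|^2,\qquad J(g)\lesssim N^{-2}\|g\|^2,\qquad D(g)\lesssim A^{-1}N^{33}\|g\|^2 .$$
So $\lambda\lesssim A^{-2/35}$, and Theorem~\ref{thm:compare} completes the proof.
\end{proof}

Ellipsoids are limits of twisted ridges, but are not twisted themselves. For them we get a dichotomy: the intermediate powers of $A$ seen for ellipses do not occur in higher dimensions. In the Euclidean structure that makes an ellipsoid a sphere, the $s_i$ are orthogonal reflections. Let $\Gamma\subset O(d)$ be the group they generate.

\begin{proposition}\label{prp:ellipsoid}
Let $M$ be an ellipsoid and $d\ge3$. If $\Gamma$ is finite or reducible, then $\tmix\asymp A^2$. Otherwise $\tmix\lesssim\log^3A$.
\end{proposition}
\begin{proof}
In the first case Proposition~\ref{prp:quadratic}(a) applies. For a reducible group, the invariant function is the squared norm of the projection to an invariant subspace.

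An infinite irreducible group generated by reflections is dense in $O(d)$ \cite{EP}. So in the second case the products $s_is_j$, which include the identity, generate a dense subgroup of the semisimple group $SO(d)$. By Varj\'u's theorem \cite[Theorem 6]{V}, their average has norm at most $1-c/\log^2A$ in every nontrivial irreducible representation whose highest weight has length $O(A)$. Thus $J(g)\gtrsim\|g\|^2/\log^2A$ on the spherical harmonics of degrees $1$ to $A$. On those of higher degree, $A^{-2}\|\nabla g\|^2\gtrsim\|g\|^2$. For the round measure and metric, both forms split over the degrees. So $\lambda\gtrsim\log^{-2}A$ by \eqref{eq:grad}, and Theorem~\ref{thm:compare} gives the claim.
\end{proof}

We close with what remains open. In the square, we have not determined the exact order when $T$ has infinite order and a non-hyperbolic periodic point, or when it has an irrational rotation number but no smooth conjugacy. For $d\ge3$, we do not know whether the ridges with bounded relaxation time are dense, or whether the chain in Theorem~\ref{thm:space}(a) has a total variation cutoff.

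\end{document}
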